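\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Global Exponential Convergence for\\
Angle-Constrained Leader-First Follower Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Shen, Jing and Song designed a linear angle-constrained controller for
planar single-integrator agents on a minimally acyclic Leader-First Follower
sensing graph. Their main theorem assumes that the target triangles are
nondegenerate and that the first two agents start at distinct points. It
asserts global exponential convergence to a similar copy of the target, at a
rate determined by the angles at the followers. In this paper, we derive the
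theorem from two observations: the claimed limit is an equilibrium by the law
of sines, and the error obeys a triangular linear system. No Lyapunov
function, input-to-state stability or cascade theorem is needed. The same
argument shows that the supremum of the valid decay exponents is exactly the
smallest squared sine of a follower angle.
\end{abstract}

\section{INTRODUCTION}

Formation control asks a group of agents to arrange themselves in a prescribed
shape using local measurements. The shape may be encoded by displacements,
distances, bearings or angles; see \cite{Oh} for background. Angles are
attractive because they survive any translation, rotation or scaling of the
group.

In \cite{Basiri}, a triangle of agents was controlled through its interior
angles. In \cite{Jing} and \cite{ChenCaoLi}, theories of angle rigidity were
developed and used to stabilize larger formations. In \cite{Chen}, the signed
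angles of a triangle were encoded in one linear equation for its vertices. In
\cite{Li}, Li, Shen, Jing and Song turned this equation into a controller for
directed Leader-First Follower (LFF) sensing graphs, which need not be
triangulated. Their main result \cite[Theorem 1]{Li} gives global exponential
convergence when the target triangles are nondegenerate and the first two
agents start apart.

The proof in \cite{Li} takes the linear equation from \cite{Chen} and treats
the third agent with a Lyapunov function. It then adds the other agents by
induction, applying at each step an input-to-state stability criterion and a
cascade theorem from \cite{Khalil}. A decay rate is computed for a single
follower whose neighbors have zero error, but not for the coupled system. We
know of no other published proof of this theorem.

The contribution of this paper is a proof of the whole theorem, for the same
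controller and under the same assumptions, in which the stability analysis
consists of reading the diagonal of one matrix. The same diagonal gives the
exact rate of the coupled system. The complete argument is
Lemma~\ref{sines} and the proof of Theorem~\ref{main}. The results after
Theorem~\ref{main} are complements and are not used to prove it.

The ingredients are not new. Lemma~\ref{sines} is the identity of
\cite{Chen}, which we prove directly. It is also well known that acyclic
sensing leads to triangular matrices. This idea appears for pursuit laws in
\cite{Ding}, for bearing Laplacians in \cite{Sun}, and for linearizations of
formation controllers in \cite[Section IV]{Theran} and
\cite[Proposition 2]{Marina}. Related linear controllers for similar formations
use complex Laplacians \cite{Lin,Fang} or, on acyclic graphs, matrix-weighted
Laplacians \cite{DAG}. In \cite{Fang}, for instance, the limit is expressed
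through a localizability condition and the inverse of the follower block of
the Laplacian. Here the limit is written down in advance, as in \cite{Li}, so
neither of these is needed.

\emph{Notations:} $I_n$ is the identity matrix, $\mathbf 1_n$ the all-ones
vector and $\otimes$ the Kronecker product. $\mathcal R(\theta)$ is the
counterclockwise rotation of $\mathbb R^2$ by $\theta$. We write $\|\cdot\|$
for the Euclidean norm and the induced matrix norm.

\section{Problem Formulation}

\subsection{Graph-Related Notions}

The sensing graph $\mathcal G_s$ is a directed graph on the agents
$1,\dots,n$, where $n\ge3$, and $\mathcal N_k$ is the set of agents sensed by
agent $k$. A configuration is a vector
$p=[p_1^\top,\dots,p_n^\top]^\top\in\mathbb R^{2n}$. The configurations with
the shape of a target $p^*$ form the set
\[
\mathscr E(p^*)=\{c(I_n\otimes\mathcal R(\theta))p^*+\mathbf 1_n\otimes\xi:\
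c\ne0,\ \theta\in[0,2\pi),\ \xi\in\mathbb R^2\}.
\]
The signed angle $\alpha_{ijk}\in[0,2\pi)$ has its vertex at $p_j$ and is
measured counterclockwise from $p_i-p_j$ to $p_k-p_j$. The angles of $p^*$ are
written $\alpha^*_{ijk}$. Every member of $\mathscr E(p^*)$ has these same
signed angles.

\subsection{Agent Dynamics and Sensing Capability}

The agents are single integrators,
\begin{equation}\label{dyn}
\dot p_k=u_k,\qquad k=1,\dots,n,
\end{equation}
and agent $k$ measures the positions of its neighbors relative to its own. We
use the two assumptions of \cite{Li}.

\begin{assumption}[LFF structure]\label{graph}
$\mathcal N_1=\emptyset$, $\mathcal N_2=\{1\}$, and each $k\ge3$ has
$\mathcal N_k=\{i,j\}$ for some $i<j<k$.
\end{assumption}

Whenever an agent $k\ge3$ is under discussion, $i<j$ denote its two neighbors.

\begin{assumption}[Strong nondegeneracy]\label{target}
For each $k\ge3$, the points $p_i^*,p_j^*,p_k^*$ are not collinear.
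\end{assumption}

Since $\mathcal N_3=\{1,2\}$, we have $p_1^*\ne p_2^*$. The \emph{follower
angle} of agent $k$ is $\alpha^*_{jki}$, the target angle at $k$ between its
two neighbors. Put
\begin{equation}\label{lambda}
s_k=\sin\alpha^*_{jki},\qquad \lambda=\min_{3\le k\le n}s_k^2 .
\end{equation}
Assumption~\ref{target} gives $\lambda>0$.

\subsection{Problem Statement}

For $k\ge3$, define the constant matrices
\[
A_j^{[k]}=\sin\alpha^*_{ijk}\,\mathcal R^\top(\alpha^*_{kij}),\qquad
A_i^{[k]}=s_kI_2-A_j^{[k]}.
\]
The controller \cite[Eq.~(8)]{Li}, with its third matrix $A_k^{[k]}=-s_kI_2$
substituted, is
\begin{equation}\label{law}
u_1=u_2=0,\qquad
u_k=s_k\bigl(A_i^{[k]}(p_i-p_k)+A_j^{[k]}(p_j-p_k)\bigr),\quad k\ge3.
\end{equation}

\emph{Problem:} Show that, if $p_1(0)\ne p_2(0)$, the solution of
\eqref{dyn} and \eqref{law} converges exponentially to a point of
$\mathscr E(p^*)$. Determine that point and the convergence rate.

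\begin{remark}
The condition $p_1(0)\ne p_2(0)$ is also imposed in \cite{Li}, just after the
proof of Theorem~1. It is necessary because agents $1$ and $2$ do not move.
Two points of notation deserve mention. First, the angle at the follower is
written $\alpha_{jki}$ in \cite[Eq.~(3)]{Li} but $\alpha_{kij}$ in
\cite[Theorem 1]{Li} and its proof; we always put the vertex in the middle.
Second, we follow the verbal, counterclockwise definition of signed angles in
\cite{Li}. The determinant test printed there has the opposite orientation,
which would replace $p^*$ by its mirror image.
\end{remark}

\section{Angle-Constrained LFF Formation Control}

\subsection{Angle Constraints in Target Framework}

The only geometry we need is the law of sines in vector form.

\begin{lemma}[cf.\ \cite{Chen}]\label{sines}
Any three non-collinear points $q_i,q_j,q_k\in\mathbb R^2$ and their signed
angles satisfy
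\begin{equation}\label{identity}
\sin\alpha_{ijk}\,\mathcal R^\top(\alpha_{kij})(q_j-q_i)
=\sin\alpha_{jki}\,(q_k-q_i).
\end{equation}
\end{lemma}

\begin{proof}
We have $\det[q_i-q_j,\,q_k-q_j]=\det[q_j-q_k,\,q_i-q_k]$. Dividing by
$\|q_k-q_j\|$ gives
$\|q_j-q_i\|\sin\alpha_{ijk}=\|q_k-q_i\|\sin\alpha_{jki}$. The rotation
$\mathcal R^\top(\alpha_{kij})$ turns the direction of $q_j-q_i$ into that of
$q_k-q_i$. Hence the two sides of \eqref{identity} are the same multiple of the
unit vector along $q_k-q_i$.
\end{proof}

\subsection{Formation Stabilization}

Scale, rotate and translate the target so that its first two points fall on
$p_1(0)$ and $p_2(0)$. The result is
\begin{equation}\label{limit}
p^\dagger=c^\dagger(I_n\otimes\mathcal R(\theta^\dagger))p^*
+\mathbf 1_n\otimes\xi^\dagger\in\mathscr E(p^*),
\end{equation}
where $\theta^\dagger$ is the counterclockwise angle from $p_2^*-p_1^*$ to
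$p_2(0)-p_1(0)$, and
\[
c^\dagger=\frac{\|p_2(0)-p_1(0)\|}{\|p_2^*-p_1^*\|},\qquad
\xi^\dagger=p_1(0)-c^\dagger\mathcal R(\theta^\dagger)p_1^*.
\]

We use one textbook fact \cite[Chapter 6]{HS}: for a square matrix $M$, each
entry of $e^{Mt}$ is a finite linear combination of functions $t^me^{\nu t}$,
with $m\ge0$ an integer and $\nu$ an eigenvalue of $M$.

\begin{theorem}\label{main}
Let Assumptions~\ref{graph} and \ref{target} hold. For every
$\mu\in(0,\lambda)$ there is a constant $C$ such that every solution of
\eqref{dyn} and \eqref{law} with $p_1(0)\ne p_2(0)$ satisfies
\begin{equation}\label{decay}
\|p(t)-p^\dagger\|\le Ce^{-\mu t}\|p(0)-p^\dagger\|,\qquad t\ge0.
\end{equation}
For $\mu>\lambda$ there is no such constant. Thus the convergence rate,
defined as the supremum of the valid exponents $\mu$, equals
$\lambda=\min_{k\ge3}\sin^2\alpha^*_{jki}$ and depends only on the follower
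angles.
\end{theorem}

\begin{proof}
\emph{Step 1 ($p^\dagger$ is an equilibrium).} Since
$A_i^{[k]}+A_j^{[k]}=s_kI_2$, the controller can be written as
\[
u_k=s_k\bigl(A_j^{[k]}(p_j-p_i)-s_k(p_k-p_i)\bigr).
\]
By Lemma~\ref{sines}, this vanishes on $\mathscr E(p^*)$, whose members have
the signed angles of $p^*$. In particular, it vanishes at $p^\dagger$.

\emph{Step 2 (the error system is triangular).} Let $x_k=p_k-p_k^\dagger$.
Then $x_1=x_2=0$ for all $t$, and by linearity and Step~1,
\begin{equation}\label{error}
\dot x_k=-s_k^2x_k+s_k\bigl(A_i^{[k]}x_i+A_j^{[k]}x_j\bigr),\qquad i<j<k.
\end{equation}
So $x=[x_3^\top,\dots,x_n^\top]^\top$ obeys $\dot x=Mx$, where $M$ does not
depend on $p(0)$ and is lower triangular with diagonal
$-s_3^2,-s_3^2,\dots,-s_n^2,-s_n^2$. These entries are its eigenvalues, and the
largest is $-\lambda$. Hence $e^{\mu t}e^{Mt}$ is bounded on $t\ge0$ when
$\mu<\lambda$, which is \eqref{decay}. Finally, $x(0)$ can be any vector, and a
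real eigenvector for $-\lambda$ gives $x(t)=e^{-\lambda t}x(0)$. This rules out
$\mu>\lambda$.
\end{proof}

This completes the proof of \cite[Theorem 1]{Li}. Integrating \eqref{error}
directly gives \eqref{decay} without even the textbook fact, and with a
constant $C$ that depends only on $n$ and $\lambda-\mu$.

\begin{lemma}[Explicit transient bound]\label{explicit}
In the setting of Theorem~\ref{main}, let
$E=\max_h\|p_h(0)-p_h^\dagger\|$. Then
\[
\|p_k(t)-p_k^\dagger\|\le E\,(1+3t)^{k-3}e^{-\lambda t},
\qquad 3\le k\le n,\quad t\ge0.
\]
\end{lemma}

\begin{proof}
For $k=3$, \eqref{error} gives $x_3(t)=e^{-s_3^2t}x_3(0)$. Let $k\ge4$. By
induction, $\|x_h(\tau)\|\le E(1+3t)^{k-4}e^{-\lambda\tau}$ for $h<k$ and
$0\le\tau\le t$. Also $\lambda\le s_k^2\le1$, $\|A_j^{[k]}\|\le1$ and
$\|A_i^{[k]}\|\le2$. Variation of constants in \eqref{error} therefore yields
\begin{align*}
\|x_k(t)\|&\le Ee^{-\lambda t}
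+\int_0^te^{-\lambda(t-\tau)}\,3E(1+3t)^{k-4}e^{-\lambda\tau}\,d\tau\\
&=E\bigl(1+3t(1+3t)^{k-4}\bigr)e^{-\lambda t}
\le E(1+3t)^{k-3}e^{-\lambda t}.\qedhere
\end{align*}
\end{proof}

\subsection{Formation Maneuver Control}

The same two steps cover the maneuver law \cite[Eq.~(24)]{Li}, whose analysis
is only outlined in \cite[Theorem 2]{Li}. That law is
\begin{equation}\label{maneuver}
\dot p_1=v,\qquad \dot p_2=v-(p_2-p_1-\delta),\qquad
\dot p_k=v+u_k,\quad k\ge3,
\end{equation}
where $u_k$ is given by \eqref{law}, and the reference velocity $v$ and the
desired displacement $\delta\ne0$ are piecewise constant. Let
$p^\ddagger(t)\in\mathscr E(p^*)$ be defined as in \eqref{limit}, with $p_1(t)$
and $p_1(t)+\delta$ in place of $p_1(0)$ and $p_2(0)$.

\begin{theorem}\label{moving}
Let Assumptions~\ref{graph} and \ref{target} hold and let $0<\mu<\lambda$.
There is a constant $C$ such that, on any interval $[t_0,t_1)$ where $v$ and
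$\delta\ne0$ are constant, every solution of \eqref{maneuver} satisfies
\begin{align*}
p_2(t)-p_1(t)-\delta&=e^{-(t-t_0)}\bigl(p_2(t_0)-p_1(t_0)-\delta\bigr),\\
\|p(t)-p^\ddagger(t)\|+\|\dot p(t)-\mathbf 1_n\otimes v\|
&\le Ce^{-\mu(t-t_0)}\|p(t_0)-p^\ddagger(t_0)\|.
\end{align*}
\end{theorem}

\begin{proof}
On the interval, $p^\ddagger$ translates with velocity $v$, and each $u_k$
vanishes at $p^\ddagger$ by Step~1. So $x_k=p_k-p_k^\ddagger$ satisfies
$x_1=0$, $\dot x_2=-x_2$, and \eqref{error} for $k\ge3$. The equation for $x_2$
gives the first claim. The system for $x_2,\dots,x_n$ is lower triangular, and
its two new diagonal entries are $-1\le-\lambda$, so these errors decay as in
Step~2. So do the vectors $\dot p_k-v=\dot x_k$, which are fixed linear
functions of the errors.
\end{proof}

\section{EXAMPLE}

The endpoint $\mu=\lambda$ cannot in general be included in
Theorem~\ref{main}. Take $n=4$, $\mathcal N_4=\{1,3\}$ and
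\[
p_1^*=[0,0]^\top,\quad p_2^*=[2,0]^\top,\quad
p_3^*=[1,1]^\top,\quad p_4^*=[0,1]^\top.
\]
Both follower angles equal $3\pi/2$, so $\lambda=1$, and \eqref{error} becomes
\[
\dot x_3=-x_3,\qquad
\dot x_4=-x_4+\tfrac1{\sqrt2}\,\mathcal R(\pi/4)\,x_3 .
\]
If $x_4(0)=0$ and $x_3(0)\ne0$, then $\|x_4(t)\|=te^{-t}\|x_3(0)\|/\sqrt2$,
which is not bounded by any constant multiple of $e^{-t}$.

\section{CONCLUSION}

For planar LFF formations with nondegenerate target triangles and distinct
initial positions of the first two agents, the convergence theorem of
\cite{Li} follows from the law of sines and the triangular form of the error
system. The diagonal of that system identifies the convergence rate of the
whole formation as the smallest squared sine of a follower angle.

\end{document}
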